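# When Does Scaling Back Undo AI-Induced Data Pollution?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a recent model of AI adoption and evidence dilution, scaling up late can leave pollution that scaling up at once would have removed. We ask which scale schedule is best, and answer the question for the canonical form of that model. An explicit switching rule, with one possible preliminary step, restores clean evidence whenever any measurable schedule does. Below the critical curation rate $\mu_c$, scaling up at once is never optimal: it misses some recoverable states. The loss can be large. When the top scale is close to parity and adoption responds at rate $\kappa$, the curation needed to make every state recoverable has order $\min\{\mu_c,\ \mu_c^2+\kappa^{1/2}\mu_c^{3/4}\}$, and scaling up *late* attains this order. Finally, there are stable degraded equilibria that can be cleaned, but only by rolling the model back an arbitrarily large number of times.

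## 1 Introduction

Deployed models change the data on which their successors are trained (Shumailov et al., 2024). Anonymous (2026) describes this feedback by a planar system for adoption and evidence dilution, driven by an exogenous learner scale. That paper's Theorem 3 exhibits a race: from one initial state, a high scale leads to clean evidence if used immediately and to persistent dilution if used late. Its simulations also favor early scaling.

A better model, however, also recruits users, and their output continues to dilute the evidence. A worse model pollutes more per user but loses users. It is therefore unclear that the best available model should be deployed.

Our question is: *Which scale schedule undoes the most pollution, and how much better is it than scaling up at once?*

**Related work.** Anonymous (2026) compares immediate scaling with one delayed increase. Taitler & Ben-Porat (2025) show that withholding answers can help in a different model of data accumulation. Our rule adapts the worst-trajectory method for planar switched systems (Pyatnitskiy & Rapoport, 1996; Boscain, 2002). Appendix A gives details.

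**Our contributions.** We find a combination of dilution and adoption whose rate of change does not depend on scale. Its sign gives a switching rule that decides which states can be recovered (Theorem 1), and this set is strictly larger than the clean basin of the top scale (Theorem 2). We determine, up to constants, how much curation the best schedule needs (Theorem 3). We then show that no bounded number of rollbacks is enough in general (Theorem 4).

## 2 Model

**Dynamics.** We use the canonical system of Anonymous (2026, eq. (6)). Let $z$ be dilution and $u$ adoption, with $(z,u)\in[0,1)^2$. Let $q\in(0,1)$ be the quality of unassisted production, and let $\mu,\kappa,\lambda>0$ be the rates of curation, adoption and abandonment. Put $\delta=1-q$, $\rho=\lambda/\kappa$ and $a=e^{-s}$, where $s$ is the scale. Then
$$\dot z=u(1-z)(az-\delta)_+-\mu z,\qquad \dot u=V_a:=\kappa\big[(1-az)(1-u)-\rho u\big].\tag{1}$$

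**Schedules and recovery.** A *schedule* is a measurable function $s(t)\in[s_{\rm low},s_{\rm high}]$, where $0\le s_{\rm low}<s_{\rm high}$. Write $a_l=e^{-s_{\rm low}}$ and $a_h=e^{-s_{\rm high}}$. We keep the source's relevance assumption, $a_h>\delta$.

A schedule *recovers* a state if $z(t)\to0$ from that state. Let $\mathcal R$ be the set of states recovered by some schedule, and $\mathcal B$ the set recovered by the constant schedule $s_{\rm high}$. At scale $s_{\rm high}$ we have $\dot z=-\mu z$ for $z\le z_p:=\delta/a_h$. Recovery is therefore possible exactly when $\{z<z_p\}$ can be reached, so $\mathcal R$ and $\mathcal B$ are relatively open.

**Critical curation.** Equilibria with $z>0$ are called *active*. At scale $s$ there are two if $\mu<\mu_c(s)$ and none if $\mu>\mu_c(s)$ (Anonymous, 2026, Theorem 4). If $\mu>\mu_c(s_{\rm high})$, every state lies in $\mathcal B$ by the Poincaré–Bendixson theorem. Except in Theorem 3, we assume $\mu<\mu_c(s_{\rm high})$.

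## 3 Theoretical Results

**A balance law.** Define the *load*
$$H=-\log(1-z)-\frac{u+\log(1-u)}{\kappa},$$
which increases with both dilution and adoption. On $\{z\ge z_p\}$, the terms containing $a$ cancel when we differentiate:
$$\boxed{\dot H=P:=G(u)-\frac{\mu z}{1-z},\qquad G(u):=qu-\frac{\rho u^2}{1-u}.}\tag{2}$$
At any instant, scale can only exchange one part of the load for the other.

For $z>0$, the load is stationary on the curve $\mathcal C$ of points
$$e(u)=(\zeta(u),u),\qquad \zeta=\frac{G}{\mu+G},\qquad 0<u<\frac q{q+\rho}.$$
The point $e(u)$ is an equilibrium for exactly one value $\hat a(u)$ of $a$. The function $\hat a$ first decreases and then increases (Lemma 1). We use the following notation.

- $u_h<u_S$ are the roots of $\hat a=a_h$. They give the degraded equilibrium $E=e(u_h)$ and the saddle $S=e(u_S)=(z_S,u_S)$ of the top scale.
- $u_l<u_h$ is the smaller root of $\hat a=a_l$.
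- $h(u)=H(e(u))$, and $N=e(u^\circ)$, where $u^\circ$ maximizes $h$ on $(0,u_S]$.
- $D=\{z\ge z_S,\ u\le u_S\}$, and the *target* is $T=\{z=z_S,\ u<u_S\}$. We will see that $T\subset\mathcal B$.

**The best schedule.** The *load rule* alternates two phases, either of which may be empty.

1. **Rollback:** use $s_{\rm low}$ for as long as the load decreases.
2. **Release:** use $s_{\rm high}$ for as long as the load increases.

The rule *succeeds* if some phase meets $T$, after which it keeps $s_{\rm high}$.

Two conventions cover limiting cases. A phase that lasts forever is deemed to end at its limit. If $u^\circ<u_S$, a release that starts at or converges to $S$ continues along the unstable separatrix in $D$. A successful run always yields an actual schedule with finitely many switches (Appendix B.2).

**Theorem 1 (Optimality of the load rule).** *Let $p\notin\mathcal B$.*

*(a) If $u^\circ\notin(u_l,u_h)$, then $p\in\mathcal R$ if and only if the rule succeeds from $p$.*

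*(b) If $u^\circ\in(u_l,u_h)$, the same holds unless the rule succeeds from $N$. In that event every state is recoverable, because holding the intermediate scale $-\log\hat a(u^\circ)$ brings $p$ either to $T$ or arbitrarily close to $N$.*

The proof uses load as a clock shared by all schedules. While the load falls, the lowest scale has the least adoption at each value of the load. While it rises, the highest scale has the least dilution. The main work is to carry this advantage across the turning points.

**Theorem 2 (Scaling at once is never optimal).** *For all parameters with $\mu<\mu_c(s_{\rm high})$, we have $\mathcal B\subsetneq\mathcal R$.*

**How much curation timing saves.** Let $\eta=a_h-\delta$. This is the amount by which the top scale falls short of parity on fully diluted evidence.

**Theorem 3 (The race reversed).** *Let $s_{\rm low}=0$ and $p_\eta=(1-\eta/4,\,1/2)$, and put*
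$$M=\min\{\eta^2,\ \eta^4+\kappa^{1/2}\eta^{3/2}\}.$$
*There are $c,K,\eta_0>0$, depending only on $q$ and $\rho$, such that the following hold for all $\eta\le\eta_0$ and $\kappa>0$.*

1. *If $\mu\le c\eta^2$, scaling up at once does not recover $p_\eta$.*
2. *If $\mu\ge KM$, every state is recovered by using scale $0$ until any sufficiently late time and $s_{\rm high}$ afterwards.*
3. *If $\mu\le cM$, no schedule recovers $p_\eta$.*

The proof also gives $\mu_c(s_{\rm high})=\Theta(\eta^2)$, which yields the formula in the abstract. If $\kappa\ge\eta$, timing saves at most a constant factor. If $\kappa\le\eta^5$, it reduces the required curation from order $\mu_c$ to order $\mu_c^2$. Throughout $KM\le\mu\le c\eta^2$, the race from $p_\eta$ has the opposite winner to that of Anonymous (2026): early scaling stays polluted, and every sufficiently late switch recovers.

**Repeated rollbacks.** One delayed increase attains the right order in Theorem 3. Exact optimality can require much more.

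**Theorem 4 (No bound on the number of rollbacks).** *For every $q$, $\rho$ and $n$, there are $\kappa$, $\mu$ and $s_{\rm high}>s_{\rm low}=0$ with the following property. The equilibrium $E$ is asymptotically stable and recoverable, but no schedule consisting of at most $n$ monotone pieces recovers it.*

In these examples the load behaves like a weakly damped oscillator in a potential well. Each rollback adds a small amount of energy, and recovery requires escaping the well.

## 4 Conclusion, Limitations, and Future Work

Pollution that persists at the highest scale may still be removable by scheduling alone, and the load rule determines when. The useful schedules can delay or repeatedly withdraw the best model.

The balance law uses the linear adoption and dilution responses of the canonical system, and we make no claim for general responses. Theorems 1 and 2 omit the single value $\mu=\mu_c(s_{\rm high})$. The examples in Theorem 4 use a narrow range of scales and parameters near a bifurcation. Our objective is eventual recovery, so the cost that a rollback imposes on users is not counted. Including that cost is a natural next problem.

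## A Detailed Relation to Prior Work

**Adoption and data quality.** The model, the threshold $\mu_c$ and the classification of equilibria are due to Anonymous (2026), which also uses slanted barriers and Bendixson's criterion. Other recent models make reliance on AI endogenous (Baumann et al., 2026; Le, 2026) or compare interventions as parameter changes (Wang, 2026).

The idea of deliberately weakening a model to improve future data appears in Taitler & Ben-Porat (2025). They approximately optimize finite-horizon revenue with a growing stock of data. Our problem is exact recovery from a degraded regime, with adoption as a second state variable.

**Control of bistable systems.** In order-preserving systems, a maximal pulse switches between equilibria whenever any control does (Sootla et al., 2017). Theorem 2 shows that the analogous statement fails for (1). The mechanism in Theorem 3(2) is a form of basin instability (O'Keeffe & Wieczorek, 2019). The new content there is the rate, together with a lower bound against all schedules.

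Switching where two vector fields are parallel, here on $\mathcal C$, is the worst-trajectory method of Pyatnitskiy & Rapoport (1996) and Boscain (2002). Boscain et al. (2005) give necessary conditions and sufficient conditions for stability of nonlinear pairs sharing a globally stable equilibrium. Our fields have distinct equilibria and several basins, so those results do not apply.

Theorem 4 uses the standard Bogdanov–Takens rescaling and energy pumping (Åström & Furuta, 2000). Häckl & Schneider (1996) study control sets near such points.

## B Proofs for Section 3

We use the following planar facts (Perko, 2001, Chapter 3). A compact limit set containing no equilibrium is a periodic orbit. When there are finitely many equilibria, any compact limit set is an equilibrium, a periodic orbit, or a union of equilibria and connecting orbits. A periodic orbit or homoclinic loop surrounds an equilibrium, and cannot lie in a simply connected region of negative divergence. A compact convex forward-invariant set contains an equilibrium.

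### B.1 Preliminaries

We often use $(H,u)$ as coordinates and call $H$ the *level*. At a given level, *above* means larger $u$, equivalently smaller $z$. Write $H_S=H(S)$ and $k=\mu+G$. Put $w=1-\rho u/(1-u)$, so that $\hat a=w/\zeta$. Direct substitution gives
$$P=k(u)\big(1-e^{H-h(u)}\big),\qquad V_a(e(u))=\kappa(1-u)\zeta(u)\big(\hat a(u)-a\big).\tag{3}$$
At an active equilibrium, the Jacobian in these coordinates has first row $(-k,\,kh')$, and $\partial_HV_a<0$. Hence
$$\det J=-k\kappa(1-u)\zeta\,\hat a',\qquad \det(J+kI)=-kh'\,\partial_HV_a.\tag{4}$$
In the coordinates $(z,u)$, its entries satisfy
$$J_{11}=u(\delta-az^2)/z,\quad J_{12}>0,\quad J_{21}<0,\quad J_{22}=-\kappa(1-az+\rho).\tag{5}$$

**Lemma 1.**

*(a) The function $\hat a$ tends to infinity at both ends of its domain. Its only critical point is a nondegenerate minimum, whose value increases continuously from $\delta$ to $\infty$ with $\mu$.*

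*(b) If $\hat a'(u)\ge0$, then $\zeta'(u)<0$ and $\hat a(u)\zeta(u)^2<\delta$.*

*(c) We have $h'>0$ on $(0,u^\circ)$ and $h'<0$ on $(u^\circ,u_S]$.*

*Proof.* The variable $w\in(\delta,1)$ decreases with $u$, and $G=u(w-\delta)$. Partial fractions give
$$\hat a=w+\mu+\frac\mu q\left(\frac{\delta(\rho+q)}{w-\delta}+\frac{\rho}{1-w}\right).$$
This has positive second derivative in $w$, and (a) follows.

The first claim in (b) follows from $\zeta=w/\hat a$. For the second, $d\hat a/dw\le0$ implies $q(w-\delta)^2<\mu\delta(\rho+q)$. Substituting $\mu=u(w-\delta)(1-\zeta)/\zeta$ and $u<q/(\rho+q)$ gives $w\zeta<\delta$.

For (c), put $v=u/(1-u)$. Then $h'=G'/k+v/\kappa$ and $G'=q-2\rho v-\rho v^2$. Thus $h'>0$ where $G'\ge0$. On the remaining interval, $h'$ has the sign of the strictly decreasing function $\kappa(q/v-2\rho-\rho v)+\mu+G$. ∎

By (4), $S$ is a hyperbolic saddle. Since $G$ is concave, $\{u:\zeta(u)\ge z_S\}$ is an interval with right endpoint $u_S$, and it contains $u^\circ$. Define
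$$\mathcal C_1=\{e(u):u\le u^\circ\},\qquad \mathcal C_2=\{e(u):u^\circ\le u\le u_S\}.$$
Note that $H\ge H_S$ on $\mathcal C_2$, whereas $H<H_S$ on $T$.

Forward trajectories stay in compact subsets of $[0,1)^2$. At a constant scale, a half-orbit in a compact subset of $\{z\ge z_p\}$ with monotone load converges to an equilibrium. Indeed, its limit set is connected and lies in one level of $\mathcal C$, which contains at most two points.

Off $\mathcal C$, a trajectory in $\{z\ge z_p\}$ is a graph over its level. Its slope per unit of level travelled is
$$V_a/|P|,\quad\text{which is strictly decreasing in }a.\tag{6}$$

**Lemma 2.** *We have $T\subset\mathcal B$ and $\{P\ge0\}\setminus\mathcal B\subset D$. Each $p\notin\mathcal B$ lies in a set $\Omega$ such that $D\subset\Omega\subset\{z>z_p\}$, $P<0$ on $\Omega\setminus D$, and piecewise constant schedules can leave $\Omega$ only through $T$.*

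*Proof.* Work first at scale $s_{\rm high}$. Let $Z$ consist of the states other than $S$ with $0<z\le z_S$ and either $u\le u_S$ or $P\ge0$.

We claim that $\dot z<0$ on $Z$. By Lemma 1(b), $(1-z)(a_hz-\delta)/z$ is increasing on $[z_p,z_S]$. For $u\le u_S$, the claim follows by comparison with $S$. For $u>u_S$ and $P\ge0$, we have $z\le\zeta(u)<z_S$, so it suffices to check $e(u)$. There either $z\le z_p$, or $\dot H=0$ and $\dot u>0$. Both give $\dot z<0$.

A zero of $\dot z$ with $0<z<z_S$ therefore has $P<0$, hence $\dot u<0$ and $\ddot z<0$. So a negative $\dot z$ stays negative in $\{z<z_S\}$. Then $z$ converges, hence so does $u$, and the limit is the clean equilibrium. Thus $Z\subset\mathcal B$, which gives the first two claims.

On the top side of $D$, including $S$, each scale either points into $D$ or has an equilibrium. If $p\in D$, we can therefore take $\Omega=D$.

Otherwise $u(p)>u_S$. The $s_{\rm high}$-orbit of $p$ avoids $\mathcal B$, so it has $P<0$ until it meets the top of $D$ or converges to $S$. Call this arc $O$. Let $\Omega$ be $D$ together with the states with $u>u_S$ lying on or below $O$. Each added state has the same $u$ as a point of $O$ of no greater level, so it has $P<0$. By (6), no trajectory crosses $O$ upward. ∎

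**Lemma 3.** *Consider a phase in $\Omega$ that does not meet $T$. It meets $\mathcal C$ only at its endpoints, $N$ or $S$. Moreover:*

*(a) A rollback can end on $\mathcal C_1$ only at $u\le u_l$.*

*(b) A release can end on $\mathcal C_1$ only at $N$ or at $u\ge u_h$. It can end on $\mathcal C_2\setminus\{N\}$ only if $u^\circ<u_h$.*

*Proof.* On $\mathcal C$ we have $\dot P=kh'V_a$, which gives the first claim.

By (3), $\phi=H-h(u)$ satisfies $\dot\phi=-\tilde k\phi-\frac{d}{dt}h(u)$ for a continuous function $\tilde k$. Starting from $\mathcal C$, the load therefore falls if $h(u(t))$ starts to decrease, and rises if it starts to increase.

On $\mathcal C$, we have $V_{a_l}<0$ for $u_l<u\le u_S$. Also $V_{a_h}$ is positive for $u<u_h$ and negative for $u_h<u<u_S$. In every excluded position the phase thus continues, using the convention at $S$. ∎

### B.2 Proof of Theorem 1

**Sufficiency.** Since $\mathcal R$ is open, a constant-scale orbit that reaches or converges to a point of $\mathcal R$ starts in $\mathcal R$. We apply this backwards through the phases, starting from $T\subset\mathcal B$.

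It remains to justify passage through $S$ when $u^\circ<u_S$. Here $h'(u_S)<0$, so (4) shows that the eigenvalues satisfy $\sigma_-<-k<0<\sigma_+$. An eigenvector satisfies $(\sigma+k)\,dH=kh'\,du$. Taking $du<0$, the unstable eigenvector has $dH>0$ and points into $D$, while the stable one has $dH<0$.

The $s_{\rm low}$-velocity at $S$ has $dH=0$ and $du<0$, so it is a positive combination of these two vectors. After a sufficiently short pulse of $s_{\rm low}$, the $s_{\rm high}$-orbit therefore passes arbitrarily close to any given point of the separatrix. This proves sufficiency, with finitely many switches.

For the last assertion of (b), hold $a=\hat a(u^\circ)$ and suppose that $T$ is never met. The only equilibrium in $\Omega$ is $N$. A periodic limit set would lie in $D$ and surround $N$, so its maximum load would exceed $h(u^\circ)$. This is impossible, because $P=0$ at that maximum. Hence $N$ is a limit point, and $N\in\mathcal R$ implies $p\in\mathcal R$.

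**Necessity.** Suppose that $p\in\mathcal R$, but the rule fails from $p$ and, in case (b), from $N$. Below, a *phase* is any phase of these runs. None meets $T$.

*Step 1: a generic competitor.* By $L^1$ approximation, some schedule with finitely many constant pieces and values $a\in(a_h,a_l)$ takes a neighborhood of $p$ into $\{z<z_p\}$. Choose a starting point $p'\in\Omega$ in this neighborhood as follows.

- If some phase from $p$ is nonempty, take an interior point of the first such phase, close to $p$. Put $p'$ just above it for a rollback and just below it for a release, with the segment between them missing $\mathcal C$.
- Otherwise, Lemma 3 gives $p\in\mathcal C_2$ and $u^\circ<u_h$. Take $p'\in D$ with $u>u^\circ$ and $H_S<H<h(u^\circ)$.

There is an open set of such choices. Discarding a null set, we may assume that the trajectory $\gamma$ from $p'$ is off $\mathcal C$ initially and at all switching times. We may also assume that it avoids $N$, $S$, $T\cap\mathcal C$, the equilibria of the scales it uses, and the countably many points where phases meet $\mathcal C$. Indeed, finite-time flows are bi-Lipschitz, and the starting points that lead through one given point lie on a Lipschitz curve.

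By Lemma 2, $\gamma$ reaches $T$, and we stop it there. It crosses $\mathcal C$ transversally, so it splits into finitely many *excursions* on which the load alternately falls and rises. By (3),
$$\text{an upward crossing of }\mathcal C\text{ has }u<u_h,\qquad\text{a downward crossing has }u>u_l.\tag{7}$$

Below level $h(u^\circ)$, a falling path cannot meet the line $u=u^\circ$, because $P>0$ there. A falling excursion that ends on $\mathcal C_1$ or $T$ therefore lies below $\mathcal C_1$ at all such levels. Consequently, an excursion starting on $\mathcal C_2$ cannot end on $T$, and if it is falling it cannot end on $\mathcal C_1$. The same holds for an excursion from the second type of $p'$.

*Step 2: comparison.* Call a falling excursion *covered* if it starts above a rollback, and a rising excursion *covered* if it starts below a release. This strict order persists at all common levels. A first contact off $\mathcal C$ would contradict (6), and contact on $\mathcal C$ was excluded in Step 1. We draw three consequences.

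**(i)** *A covered falling excursion cannot end on $T$. If it ends on $\mathcal C_1$, the covering rollback ends on $\mathcal C_1$ at a lower level.*

In either event the rollback stays below both the excursion and $\mathcal C_1$, so it continues to a lower level and ends on $\mathcal C_1$. If the excursion ended on $T$, the point of $\mathcal C_1$ above its endpoint would have $z<z_S$. So would all points of $\mathcal C_1$ at lower levels. The rollback would then end outside $\Omega$, which is impossible.

**(ii)** *A covered rising excursion cannot end on $T$, and the covering release cannot end on $\mathcal C_1$ at a level that the excursion reaches.*

The second claim holds because the excursion lies on or above $\mathcal C_1$. If the excursion ended on $T$, its levels would be less than $H_S$, so the release could not end on $\mathcal C_2$ at those levels either. The release would then pass above a point of $T$, where $z<z_S$, and so leave $D$.

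**(iii)** *If a covered falling excursion ends at $x\in\mathcal C_1$, the next excursion is covered, provided $u_h\le u^\circ$ or $H(x)<H_S$.*

By (i), a release starts on $\mathcal C_1$ at a level less than $H(x)$. By (7) and Lemma 3(b), it ends at a level greater than $H(x)$. It has $P\ge0$ and misses $x$, so it passes above $x$.

By (i) and (ii), it now suffices to show that the last excursion is covered.

*Step 3: the case $u^\circ<u_h$.* Consider the last excursion, together with its predecessor if the last one is rising and starts on $\mathcal C_1$. By Step 1, the earliest of these starts either at a point $p'$ of the first type or at a downward crossing $x\in\mathcal C_1$.

In the first case it is covered by construction. In the second, (7) gives $u_l<u(x)<u^\circ$, so we are in case (b). The rollback from $N$ then runs below $\mathcal C_1$ at least to level $h(u_l)$, so it passes below $x$ and covers the excursion. Applying (iii) if necessary, the last excursion is covered.

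*Step 4: the case $u_h\le u^\circ$.* We show by induction that every excursion starting at $p'$ or on $\mathcal C_1$ is covered. This includes the last one. The first excursion is covered by construction, and (iii) handles upward crossings of $\mathcal C_1$.

Let $x\in\mathcal C_1$ be a downward crossing, so that $H(x)>h(u_l)$. It suffices to find a release that ends at a level greater than $H(x)$. By Lemma 3, such a release ends on $\mathcal C_1$, and the following rollback passes below $x$. If the rising excursion ending at $x$ is covered, (ii) supplies this release.

Otherwise that excursion started on $\mathcal C_2$. By (7), $\mathcal C_2$ has no upward crossings, so no falling excursion starts there. A falling excursion from $\mathcal C_1$ cannot reach $\mathcal C_2$. Hence it was the first excursion that ended on $\mathcal C_2$. Let $\beta$ be the rollback covering it. By the choice of $p'$, there are two possibilities.

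- $\beta$ passes level $h(u^\circ)$ at or below $N$. It then continues below $\mathcal C_1$ at least to level $h(u_l)$, so it passes below $x$ itself.
- $\beta$ ends at a point $y\in\mathcal C_2\setminus\{N\}$, at a greater level than the end of the first excursion. A nonempty release starts at $y$. If $H(y)\ge H(x)$, this is the required release. If not, the rising excursion passes below $y$, and (ii) applies from that level on.

This completes the induction and gives the contradiction. ∎

### B.3 Proof of Theorem 2

At $S$, Lemma 1(b) and (5) give $J_{11}>0$. The eigenvector slopes are
$$\frac{du}{dz}=\frac{\sigma-J_{11}}{J_{12}}=\frac{J_{21}}{\sigma-J_{22}}.$$
Both are negative, and the stable one is steeper. Thus exactly one stable separatrix $W$ arrives at $S$ from inside $D$.

Facing along $W$, the unstable separatrix on the left has $z<z_S$ and $\dot z<0$. It lies in $\mathcal B$ by the proof of Lemma 2. So states just to the left of $W$ lie in $\mathcal B$, while $W$ itself is disjoint from $\mathcal B$.

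In the coordinates $(H,u)$, which preserve orientation, the determinant of the high-scale and low-scale velocities is $P\,(V_{a_l}-V_{a_h})$. It is positive where $P<0$. If $W$ contains such a point, a short pulse of $s_{\rm low}$ moves that point to the left, into $\mathcal B$, and we are done.

Otherwise $W$ lies in the compact set $D\cap\{P\ge0\}$, by Lemma 2. In backward time it converges to an equilibrium of level less than $H_S$. This must be $E$, so $u_h<u^\circ$. Since $\det J>0$ at $E$ and $W$ leaves it without spiralling, $E$ is a repelling node.

Suppose the rule fails from $E$. By Lemma 3, its first release starts at a level at most $h(u_l)$. It cannot converge to $E$, so it passes above $E$. It cannot cross $W$, so it cannot end before level $H_S$. It must then converge to $S$ from within $D$ along an orbit other than $W$, which is impossible. Hence $E\in\mathcal R\setminus\mathcal B$. ∎

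### B.4 Proof of Theorem 3

Put $\xi=1-z$ and $d=az-\delta$. At every scale,
$$\dot\xi=\mu(1-\xi)-u\xi d_+,\qquad d\ge\eta-\xi,\qquad 1-az=q-d\ge\xi.$$
We take $c$ and $\eta_0$ small and $K$ large in terms of $q$ and $\rho$.

**An invariant region.** Let $u_*=\sqrt{\mu/(9\rho)}$, and suppose that $\lambda<u_*\le1/2$. For $\xi_1\le1/2$, define the convex subset of the closed square
$$Q(\xi_1)=\{\xi\le\xi_1,\ u\ge u_*,\ u\xi\ge\mu/4\}.$$
On the side $u\xi=\mu/4$, we have $\dot\xi\ge\mu/4$, so $\frac d{dt}(u\xi)\ge(u-\lambda)\mu/4>0$. On the side $u=u_*$, we have $\dot u/\kappa\ge\mu/(8u_*)-\rho u_*>0$. Thus $Q(\xi_1)$ is forward invariant whenever $\dot\xi<0$ on the side $\xi=\xi_1$.

**Part 1.** Let $v_1=8\mu/\eta^2$. For small $c$, we have $v_1\le\min\{1/2,\,q/(8\rho)\}$. At every scale,
$$\dot\xi\le\mu-\tfrac3{16}\eta^2v_1<0\qquad\text{if } u\ge v_1\text{ and }\eta/4\le\xi\le\eta/2,\tag{8}$$
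$$\dot u\ge\kappa q/8\qquad\text{if } u\le v_1\text{ and }d\le q/2.\tag{9}$$
At $s_{\rm high}$ we have $d\le\eta\le q/2$. So the box $\{\xi\le\eta/2,\ u\ge v_1\}$ is invariant, and it contains $p_\eta$. It also contains an equilibrium, so $\mu_c(s_{\rm high})\ge c\eta^2$.

**Part 2.** Put $m=\eta^2/(4\delta)$. Since $(1-z)(a_hz-\delta)/z\le(\sqrt{a_h}-\sqrt\delta)^2\le m$, at scale $s_{\rm high}$ we have
$$\dot z\le z(mu-\mu).\tag{10}$$
This settles the case $\mu>m$ and shows that $\mu_c(s_{\rm high})\le m$.

Now let $\mu\le m$. For $K>1/(4\delta)$, the hypothesis gives $\mu\ge K(\eta^4+\kappa^{1/2}\eta^{3/2})$. Hence
$$\lambda\le\frac{\rho\mu^2}{K^2\eta^3}\le\frac{\rho\sqrt\mu}{K^2(4\delta)^{3/2}}<u_*.$$

Consider scale $0$. On the side $\xi=q/2$ of $Q(q/2)$, we have $\dot\xi\le\mu-u_*q^2/4<0$. So $Q(q/2)$ is invariant and contains an equilibrium $E_0$. The other two equilibria are the clean one and a saddle. By Lemma 1(b), both have $z<\sqrt\delta<1-q/2$.

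The divergence on $Q(q/2)$ is $-\mu-u(q-2\xi)-\kappa(\xi+\rho)<0$. A periodic orbit or homoclinic loop would surround $E_0$. It would then meet the ray from $E_0$ in the direction of increasing $u$, which lies in $Q(q/2)$, and so would be contained in $Q(q/2)$ or end there. The divergence rules out a periodic orbit, and the position of the saddle rules out a loop. Since $E_0$ and the clean equilibrium are sinks, every trajectory converges to an equilibrium.

If the limit is not $E_0$, then eventually $z<\sqrt\delta<z_p$, and any late switch recovers.

At $E_0$ we have $\rho u\le\xi$ and $u\xi q/2\le\mu$, so $u^2\le2\mu/(q\rho)$. Along a trajectory converging to $E_0$, every sufficiently late switch therefore occurs at $u\le2\sqrt{\mu/(q\rho)}$. Since $\dot u\le\kappa$, for the next $2\eta/(\delta\mu)$ units of time we have
$$u\le2\sqrt{\frac{\mu}{q\rho}}+\frac{2\kappa\eta}{\delta\mu}\le\frac{2\delta\mu}{\eta^2}=\frac{\mu}{2m}.$$
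The second inequality uses $\mu\ge K\eta^4$ and $\mu^2\ge K^2\kappa\eta^3$. By (10), at the end of this period $z\le e^{-\eta/\delta}<\delta/(\delta+\eta)=z_p$.

**Part 3.** Suppose first that $\mu^2>\kappa q\eta^3/2560$. For small $c$, the hypothesis then forces $\mu\le2c\eta^4$. It follows that $\lambda=O(\mu^2/\eta^3)=O(\eta^3\sqrt\mu)$, so $\lambda<u_*$. On the side $\xi=\eta/2$ of $Q(\eta/2)$, every scale has $\dot\xi\le\mu-u_*\eta^2/4<0$. Thus $Q(\eta/2)$ is invariant under all schedules, and it contains $p_\eta$.

Suppose instead that $\mu^2\le\kappa q\eta^3/2560$. Put $v_0=16\mu/(q\eta)\le v_1$. Let $\psi$ be continuous and piecewise linear, with $\psi(0)=\eta/4$ and slopes
$$b_0=\frac{32\mu}{\kappa\eta}\ \text{ on }[0,v_0],\qquad b_1=\frac{16\mu}{\kappa q}\ \text{ on }[v_0,v_1],\qquad 0\ \text{ on }[v_1,1].$$
Then $\psi\le\eta/4+640\mu^2/(\kappa q\eta^2)\le\eta/2$. We check that $\dot\xi<\psi'(u)\dot u$ on the graph $\xi=\psi(u)$, for every scale and for both slopes at the corners. Recall that $\mu\le c\eta^2$.

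- If $u\le v_0$, then $\dot u\ge\kappa(\eta/8-\rho v_0)\ge\kappa\eta/16$. So $b_0\dot u\ge2\mu>\dot\xi$.
- If $v_0\le u\le v_1$ and $d\le q/2$, then (9) gives $b_1\dot u\ge2\mu>\dot\xi$.
- If $v_0\le u\le v_1$ and $d>q/2$, then $\dot\xi\le\mu-uq\eta/8\le-uq\eta/16$. This is less than $-16\rho\mu u/q=-b_1\lambda u\le b_1\dot u$.
- If $u\ge v_1$, then (8) applies.

So $\{\xi\le\psi(u)\}$ is invariant under all schedules, and it contains $p_\eta$. ∎

### B.5 Proof of Theorem 4

**Reduction to an oscillator.** Let $u_f$ minimize $\hat a$, with minimum value $a_f$. By Lemma 1(a), there is $\mu_0$ for which $a_f=1$. By Lemma 1(b) and (5), the trace at $e(u_f)$ is a positive number minus a positive multiple of $\kappa$. It therefore vanishes at some $\kappa_0>0$.

At $(\mu_0,\kappa_0)$ both eigenvalues are zero, so (4) gives $h'(u_f)>0$. Thus $(H,P)$ are local coordinates, independent of $a$ and smooth in $(\mu,\kappa)$. By (3), the system becomes
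$$\dot H=P,\qquad \dot P=b(H)\big(\bar a(H)-a\big)+P\,r(H,P,a).$$
Here $\bar a=\hat a\circ h^{-1}$, $b>0$, and $r$ is smooth and equals the trace at each equilibrium. Put $\ell=(2/\bar a'')^{1/2}$ and $\omega=(b/\ell)^{1/2}$, evaluated at $h(u_f)$ and $(\mu_0,\kappa_0)$.

Fix $\nu=1/(3n)$ and a damping constant $g>0$. For small $\varepsilon>0$, make three choices:

- choose $\mu$ so that $a_f=1-\varepsilon^4(1+\nu)$;
- choose $\kappa$ so that the trace at $e(u_f)$ is $-\varepsilon\omega g$;
- set $a_h=a_f+\varepsilon^4$.

Schedules now correspond to $a=a_f+\varepsilon^4\theta$ with $\theta\in[1,1+\nu]$. Write $H=h(u_f)+\varepsilon^2\ell X$, and use $\varepsilon\omega t$ as time. Then $P=O(\varepsilon^3)$ on compact sets of $(X,X')$, and Taylor's theorem gives
$$X''=b_\varepsilon(X)\big(A_\varepsilon(X)-\theta\big)-g_\varepsilon(X,X',\theta)\,X'.\tag{11}$$
On compact sets, $b_\varepsilon\to1$ and $A_\varepsilon\to X^2$ in $C^1$, and $g_\varepsilon\to g$ uniformly. The saddle $S$ tends to $X=1$. The equilibrium $E$ lies at $X_E\to-1$ and is asymptotically stable for small $\varepsilon$.

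Define the energy
$$\mathcal E=\tfrac12X'^2+\int_{X_E}^Xb_\varepsilon(1-A_\varepsilon),$$
which converges on compact sets to $\mathcal E_0=\frac12X'^2+X-\frac13X^3+\frac23$.

**Schedules with $n$ monotone pieces fail.** Consider the box $-2\le X\le1/2$, $|X'|\le2$. On its boundary $\mathcal E_0\ge9/8$, so $\mathcal E>1$ there for small $\varepsilon$.

Let $I$ be an antiderivative of $b_\varepsilon$. Its oscillation on the box is at most $3$. Inside the box, (11) gives
$$\mathcal E'\le-(\theta-1)\,(I(X))'.$$
By the second mean value theorem for integrals, an interval on which $\theta$ is monotone adds at most $3\nu$ to $\mathcal E$. Starting from $E$, we thus have $\mathcal E\le3n\nu=1$. The trajectory never leaves the box, so it does not recover.

**Some schedule succeeds.** Consider the limit equation $X''=X^2-\theta$, for which $\mathcal E_0'=-(\theta-1)X'$. From rest at a point $X_0\in[-1,1)$, use $\theta=1+\nu$ until the next rest point $X_1$. Then $X_1<-\sqrt{1+\nu}$, so the energy rises by
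$$\nu(X_0-X_1)\ge\nu\big(\sqrt{1+\nu}-1\big).$$
If the new energy is exactly $4/3$, stop this swing slightly early.

Now use $\theta=1$. If $\mathcal E_0<4/3$, the trajectory comes to rest in $(-1,1)$, and we repeat. If $\mathcal E_0>4/3$, it passes $X=3$. Starting at $X_0=-1$, the second alternative occurs after finitely many rounds.

Take $g$ and then $\varepsilon$ sufficiently small. By continuous dependence, the same finite schedule takes the solution of (11) from $E$ to $X=2$. At that moment
$$u-u_S=\frac{\varepsilon^2\ell\,(1+o(1))}{h'(u_f)}>0,$$
so the trajectory has left $D$. By Lemma 2 it has met $T\subset\mathcal B$. Hence $E\in\mathcal R$. ∎
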